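# The Largest Disk Inside the Hard Scaled Relative Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability analysis with the hard *Scaled Relative Graph* (SRG) relies on the complement of this set. We ask what its interior says about the system. For square, proper, real rational plants, we prove that the upper half of the closed hard SRG contains a spherical cap of radius $\arccos b_{\rm opt}$, where $b_{\rm opt}$ is the optimal gap-metric robustness margin. If the plant is stable, it also contains a disk whose diameter is the Hankel norm. Both bounds are exact in the worst case over $2\times2$ plants, for every closed hyperbolically convex region with interior (bounded, for the Hankel norm). The worst-case margin is achieved by a possibly improper controller $K=f(G)$, where the scalar rational function $f$ has degree at most two and depends only on the region. The Hankel bound extends to square nonlinear state-space systems with continuous, bounded derivatives.

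## I. Introduction

The *Scaled Relative Graph* (SRG) [1] represents an operator by a subset of the complex plane, and carries Nyquist-type reasoning over to nonlinear feedback systems [2]. Its *hard* version [3] is built from truncated signals and is therefore also available for unstable systems.

For square *Linear Time-Invariant* (LTI) systems, Krebbekx, Baron-Prada, Tóth and Das [4] computed the hard SRG exactly, as an intersection of annuli with radii $r_\alpha\le R_\alpha$. A related computation is given in [5], and soft and hard bounds are compared in [6]. In these works one reads the picture from the outside: holes correspond to stabilizing gains, and distances to margins.

The examples in [4] also show that hard SRGs can be much thicker than soft ones. This raises a question about the inside. *How thin can the hard SRG of a dynamical system be, and what does its thickness measure?*

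In this paper, we answer this in terms of the largest disk that fits in the upper half of the hard SRG. Fix a region with interior, and consider all square plants whose hard SRG it contains.

- If the region is bounded, the Euclidean diameter of the largest disk *equals* the worst-case Hankel norm.
- On the Riemann sphere, the cosine of the radius of the largest disk *equals* the worst-case optimal robustness margin. A single control law $K=f(G)$ of degree at most two achieves this margin for all these plants, stable or not. The controller may be improper, in which case proper controllers approach its margin.

Some special cases are classical. One enclosing disk gives $\|G\|_H\le R_\alpha$, and the bound for one annulus can be derived from the additive Kantorovich inequality [7]. For scalar plants, the Hankel norm is bounded by the *analytic content* of the region, which is the distance from $\bar z$ to the analytic functions. By results of Alexander and Khavinson, this is at most $\sqrt{\mathrm{Area}/\pi}$, see [8]. We will see that the area bound fails for matrices. The inradius of the numerical range appears in a different matrix inequality in [9]. We borrow the view of a closed loop as a projection from [10], and the idea of placing copies of an operator in the controller from gain scheduling [11]. To our knowledge, the exact bounds for general regions and the control law are new.

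Section II fixes the notation. Section III treats the robustness margin, and Section IV the Hankel norm, including the nonlinear case. Examples and conclusions follow in Sections V and VI. All proofs are in the Appendix.

## II. Preliminaries

### A. Notation and Conventions

We identify $\mathbb C_\infty$ with the unit sphere through

$$z\mapsto\Big(\xi(z),\frac{2\operatorname{Im}z}{1+|z|^2}\Big),\qquad \xi(z)=\frac{(1-|z|^2,\;2\operatorname{Re}z)}{1+|z|^2}.$$

Throughout, $\operatorname{dist}\in[0,\pi]$ is the great-circle distance, and a *cap* is a closed ball for it. The equator is $\mathbb R_\infty=\mathbb R\cup\{\infty\}$. For $\alpha=\tan\varphi\in\mathbb R_\infty$ we have $\cos\operatorname{dist}(z,\alpha)=\xi(z)\cdot\xi(\alpha)$, and we put

$$e_\alpha=\begin{pmatrix}\cos\varphi\\ \sin\varphi\end{pmatrix},\qquad N_\alpha=2e_\alpha e_\alpha^\top-I,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

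The matrix $N_\alpha$ depends linearly on $\xi(\alpha)=(\cos2\varphi,\sin2\varphi)$. Constant matrices act blockwise on stacks of $\mathbb R^p$-valued signals. For a number, matrix or operator $G$, we write $\hat G=\binom IG$.

### B. LTI Systems

A *plant* is a square, proper, real rational transfer matrix $G$ of any size. If $G\in RH_\infty$, its Hankel norm $\|G\|_H$ is the gain from inputs in $L_2(-\infty,0]$ to outputs in $L_2[0,\infty)$.

A controller $K=K_1^{-1}K_2$, with $K_1,K_2$ real rational, gives the closed loop

$$\Pi=\hat G\,(K_1+K_2G)^{-1}\begin{pmatrix}K_1&K_2\end{pmatrix},\tag{1}$$

which is a projection onto the graph of $G$. The robustness margin is $b(G,K)=1/\|\Pi\|_\infty$ if $\Pi$ exists and lies in $RH_\infty$, and zero otherwise. It is the radius of tolerated normalized coprime factor uncertainty, or equivalently of gap-metric uncertainty [12], [13]. We set $b_{\rm opt}(G)=\sup_Kb(G,K)$.

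For $f=f_2/f_1$ with coprime real polynomials $f_1,f_2$, the controller $f(G)$ is given by $K_i=f_i(G)$. The degree of $f$ is $\max_i\deg f_i$.

We allow improper controllers, including singular $K_1$ and thus $f\equiv\infty$. This does not change $b_{\rm opt}$. Indeed, let $L$ be the first block row of a stable $\Pi$. Since $L\hat G=I$, the matrix $L(\infty)$ has full row rank. Hence there are arbitrarily small constant matrices $E$ for which $(K_1\ K_2)=L(I+E)$ is a proper controller. Its closed loop $(I+\Pi E)^{-1}\Pi(I+E)$ tends to $\Pi$ in $RH_\infty$.

### C. Scaled Relative Graphs

A pair $w=(u,y)$ of Hilbert space vectors with $u\neq0$ determines two conjugate points $z$ by

$$|z|=\|y\|/\|u\|,\qquad\operatorname{Re}z=\operatorname{Re}\langle u,y\rangle/\|u\|^2.$$

The set $\operatorname{SRG}(R)$ collects these points for all increments $(u_1-u_2,Ru_1-Ru_2)$. For a causal system $R$ with restriction $R|_T$ to $L_2[0,T]$, the hard SRG is $\operatorname{SRG}_e(R)=\bigcup_{T>0}\operatorname{SRG}(R|_T)$.

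A *region* is a set $\Omega=\xi^{-1}(W)$, where $W$ is a nonempty compact convex subset of the closed unit disk. Since $\xi$ is the Beltrami–Klein map up to an isometry, regions are the nonempty closed h-convex sets. We use two known facts:

- The closed SRG of a bounded linear operator on $L_2[0,T]$ is a region [14].
- The closed hard SRG of a plant is a region [4], [5].

Let $\theta(\alpha)=\operatorname{dist}(\alpha,\Omega)$. Then $\cos\theta(\alpha)$ is the support function of $W$ at $\xi(\alpha)$, so

$$\Omega=\{z\mid\operatorname{dist}(z,\alpha)\ge\theta(\alpha)\text{ for all }\alpha\in\mathbb R_\infty\}.\tag{2}$$

Expanding the inner product gives $\langle w,N_\alpha w\rangle=\|w\|^2\cos\operatorname{dist}(z,\alpha)$. Hence the points of $w$ lie in $\Omega$ if and only if

$$\sin\tfrac{\theta(\alpha)}2\,\|e_\alpha^\top w\|\le\cos\tfrac{\theta(\alpha)}2\,\|e_\alpha^\top Jw\|\quad\text{for all }\alpha\in\mathbb R_\infty.\tag{3}$$

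**Definition 1.** For a closed set $\Omega\subseteq\mathbb C_\infty$, let $\Omega^+$ be its part in the closed upper hemisphere. We denote by $\rho(\Omega)\in[0,\pi/2]$ the radius of the largest cap in $\Omega^+$. If $\Omega$ is bounded, $d(\Omega)$ is the Euclidean diameter of the largest closed disk in $\Omega^+$.

## III. The Inscribed Cap and the Robustness Margin

In Sections III-A and III-B, $\Omega\ne\mathbb C_\infty$ is a region with nonempty interior, so that $\rho=\rho(\Omega)\in(0,\pi/2)$.

### A. Reduction to Three Circles

Of the infinitely many constraints in (2), at most three hold the largest cap in place.

**Lemma 1.** There are $k\in\{2,3\}$, points $\alpha_1,\dots,\alpha_k\in\mathbb R_\infty$ and weights $t_i>0$ such that $\theta_i:=\theta(\alpha_i)<\pi$ and

$$\sum_it_iN_{\alpha_i}=0,\qquad\sum_it_i\cos\theta_i=1,\qquad\sum_it_i\sin\theta_i=\cot\rho=:\delta.\tag{4}$$

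### B. Constructing the Closed Loop

Let $A,B\in\mathbb R^{k\times2}$ have the rows

$$A_i=\sqrt{2t_i}\,\cos\tfrac{\theta_i}2\;e_{\alpha_i}^\top J,\qquad B_i=\sqrt{2t_i}\,\sin\tfrac{\theta_i}2\;e_{\alpha_i}^\top.$$

A unit vector $e\in\mathbb R^2$ satisfies $J^\top ee^\top J=I-ee^\top$ and $Jee^\top+ee^\top J=J$. Therefore

$$A_i^\top A_i-B_i^\top B_i=t_i(\cos\theta_i\,I-N_{\alpha_i}),\qquad B_i^\top A_i-A_i^\top B_i=t_i\sin\theta_i\,J.\tag{5}$$

Equip $\mathbb R^k\times\mathbb R^k$ with the form $[(a,r),(a',r')]=a^\top a'-r^\top r'$, and put $V=\binom AB$, $V'=\binom BA$. By (4) and (5),

$$[Vw,Vw]=|w|^2,\qquad[V'\eta,V'\eta]=-|\eta|^2,\qquad[V'\eta,Vw]=\delta\,\eta^\top Jw.\tag{6}$$

Thus $\operatorname{im}V+\operatorname{im}V'$ has signature $(2,2)$, and its orthogonal complement for this form has signature $(k-2,k-2)$. Choose a negative definite subspace $\mathcal N_0$ of dimension $k-2$ in that complement. Then $\operatorname{im}V'+\mathcal N_0$ is negative definite of dimension $k$, so

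$$\operatorname{im}V'+\mathcal N_0=\{(\Theta r,r)\mid r\in\mathbb R^k\}\tag{7}$$

for a matrix $\Theta$ with $\|\Theta\|<1$.

Define the polynomials $\ell_i(z)=A_i\hat z$ and $m_i(z)=B_i\hat z$, except that $\ell_i=1$ if $\theta_i=0$. Note that $m_i=0$ in that case. We consider the interconnection with input $w$, internal signals $v_i$ and output $Lw$ given by

$$\begin{gathered}a_i=\ell_i(G)v_i,\qquad r_i=m_i(G)v_i,\qquad a-Aw=\Theta(r-Bw),\\ Lw=\delta^{-1}\sum_it_i\sin\theta_i\,v_i.\end{gathered}\tag{8}$$

For later use, we allow $G$ to be time-varying.

**Proposition 1.** Let $G$ be a square linear state-space system on $L_2[0,T]$ with bounded measurable coefficients and zero initial state. If $\operatorname{SRG}(G)\subseteq\Omega$, then (8) defines a bounded causal operator $L$ with

$$L\hat G=I,\qquad\|\hat GL\|\le1/\cos\rho.$$

### C. The Exact Worst-Case Margin

The projection $\hat GL$ involves $k$ copies of $G$. One of them is the plant itself, and the remaining ones form the controller.

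**Theorem 1.** Let $\Omega$ be a region with nonempty interior.

(a) There is a real rational function $f$ of degree at most two, depending only on $\Omega$, such that every plant with $\operatorname{SRG}_e(G)\subseteq\Omega$ satisfies

$$b(G,f(G))\ge\cos\rho(\Omega).$$

The controller $f(G)$ may be improper.

(b) No better margin can be guaranteed by LTI controllers:

$$\inf\{b_{\rm opt}(G)\mid\operatorname{SRG}_e(G)\subseteq\Omega\}=\cos\rho(\Omega).$$

The infimum is unchanged if only stable $2\times2$ plants are admitted.

**Corollary 1.** For every plant $G$, the upper half of $\operatorname{cl}\operatorname{SRG}_e(G)$ contains a cap of radius $\arccos b_{\rm opt}(G)$.

It is instructive to compare this with the scalar gain design in [4]. The gain $K=-1/\alpha$ has the closed loop $\hat G(e_\alpha^\top J\hat G)^{-1}e_\alpha^\top J$. Since $\|e_\alpha^\top Jw\|=\|w\|\sin(\operatorname{dist}(z,\alpha)/2)$, its margin is

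$$b(G,-1/\alpha)=\sin\tfrac12\operatorname{dist}(\alpha,\operatorname{SRG}_e(G)).\tag{9}$$

By (4), the guarantee in Theorem 1 is $\sin\big(\arg\sum_it_ie^{j\theta_i}\big)$. A scalar gain thus secures *half* of one distance $\theta_i$, whereas $f(G)$ secures a circular *mean* of the distances.

## IV. Connection to the Hankel Norm

### A. LTI Systems

Near the origin, the sphere is almost flat. Applying Theorem 1 to $\varepsilon G$ and letting $\varepsilon\to0$ gives its Euclidean counterpart.

**Theorem 2.** Let $\Omega$ be a bounded region with nonempty interior.

(a) For every $d'>d(\Omega)$ there is a real rational function $g$ of degree at most two such that all plants with $\operatorname{SRG}_e(G)\subseteq\Omega$ satisfy $g(G)\in RH_\infty$ and

$$\sup_{\omega\in\mathbb R}\|G(j\omega)^*-g(G(j\omega))\|\le d'.$$

(b) We have

$$\sup\{\|G\|_H\mid\operatorname{SRG}_e(G)\subseteq\Omega\}=d(\Omega).$$

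The supremum is unchanged if only $2\times2$ plants are admitted.

**Corollary 2.** For every stable plant $G$, the upper half of $\operatorname{cl}\operatorname{SRG}_e(G)$ contains a disk of diameter $\|G\|_H$.

In particular, the radii computed in [4] obey $R_\alpha-r_\alpha\ge\|G\|_H$ for every real $\alpha$.

### B. Nonlinear Systems

The lower bound on the thickness requires neither linearity nor an infinite horizon.

**Theorem 3.** Let $R$ be the system $\dot x=F(x,u)$, $y=H(x,u)$ with a fixed initial state. Assume that $u$ and $y$ have the same dimension, and that $F,H$ are $C^1$ with bounded derivatives. If $0<T_0<T$ and $u_1,u_2\in L_2[0,T]$ agree on $(T_0,T]$, then

$$\|Ru_1-Ru_2\|_{L_2[T_0,T]}\le d\big(\operatorname{cl}\operatorname{SRG}(R|_T)\big)\,\|u_1-u_2\|.$$

No convex hull is taken here. Hence, if the closed hard SRG of such a system has empty interior, the system is memoryless: its output after any time $T_0$ does not depend on its input before $T_0$.

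## V. Examples

### A. SISO Examples

Let $G(s)=\kappa(1-s)/(1+s)$ with $\kappa>0$. Its closed hard SRG is the disk $|z|\le\kappa$, so $d=\kappa$ and $\rho=\arctan\kappa$. Since $\|G\|_H=\kappa$ and $b_{\rm opt}=(1+\kappa^2)^{-1/2}$, both corollaries are tight. The closed *soft* SRG is the circle $|z|=\kappa$, so neither corollary has a soft version.

For $G(s)=1/s$, the closed hard SRG is the closed right half-plane. Here $\rho=\pi/4$, which matches $b_{\rm opt}=1/\sqrt2$.

### B. MIMO Examples

*1) An annulus.* For $\Omega=\{r_0\le|z|\le R_0\}$ with $0<r_0<R_0$, we have $d=R_0-r_0$ and $\rho=\arctan R_0-\arctan r_0$. A singular value decomposition of $G(j\omega)$ shows that $K=r_0R_0G^{-1}$ guarantees the margin $\cos\rho$. Scaled plant inversion is therefore optimal in the worst case.

*2) Two disks.* Let $\Omega$ consist of a disk of diameter $c$ in the open upper half-plane and its mirror image. The worst-case Hankel norm is $c$, which exceeds $\sqrt{\mathrm{Area}/\pi}=c/\sqrt2$.

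*3) A tall system.* Let $G=(1,\ \kappa(1-s)/(1+s))^\top$, with the input padded by zeros as in [4]. The hard SRG lies on the line $\operatorname{Re}z=1$, although $\|G\|_H=\kappa$. Squareness can therefore not be dropped.

*4) Three holes.* The next result shows that degree two is needed in Theorem 1, and that it can double the angle guaranteed by a scalar gain.

**Proposition 2.** Let $0<\vartheta\le\pi/3$, and consider all plants for which each of the gains $0,\sqrt3,-\sqrt3$ has margin at least $\sin(\vartheta/2)$. For these plants, the possibly improper controller

$$K=2G(G^2-I)^{-1}$$

has margin at least $\sin\vartheta$. This guarantee is optimal, and no real $f$ of degree at most one achieves it.

## VI. Conclusion

The hard SRG of a square system with memory cannot be thin. Its largest inscribed disk bounds the Hankel norm in the Euclidean metric, and the optimal robustness margin in the spherical metric. As bounds in terms of an enclosing region, both are exact for $2\times2$ plants. They may be strict for an individual plant, and we have not determined the worst case over SISO plants for a general region. It also remains open whether the controller construction has a counterpart for nonlinear plants.

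## Appendix: Proofs

**Proof of Lemma 1.** For $z$ in the closed upper hemisphere, let

$$\phi(z)=\min_{\alpha\in\mathbb R_\infty}\big(\operatorname{dist}(z,\alpha)-\theta(\alpha)\big).$$

A cap with center $z$ and radius $\varrho>0$ lies in this hemisphere if and only if $\operatorname{dist}(z,\alpha)\ge\varrho$ for all $\alpha$. In that case its distance to $\alpha$ is $\operatorname{dist}(z,\alpha)-\varrho$. By (2), the cap therefore lies in $\Omega^+$ if and only if $\phi(z)\ge\varrho$. Hence $\rho=\max\phi$, and a maximizer $z_0$ is not on the equator.

Let $\mathcal A$ be the compact set of $\alpha$ attaining the minimum at $z_0$. Suppose that $0\notin\operatorname{co}\xi(\mathcal A)$. Then some $v\in\mathbb R^2$ has $v\cdot\xi(\alpha)<0$ on a neighborhood of $\mathcal A$. Moving $\xi(z_0)$ slightly in the direction $v$ increases the distance to every $\alpha$ in that neighborhood, while all other $\alpha$ have uniform slack. This increases $\phi$, a contradiction.

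By Carathéodory's theorem, $\sum_it_i\xi(\alpha_i)=0$ for two or three points $\alpha_i\in\mathcal A$ and weights $t_i>0$. This is the first identity in (4). Moreover, $\theta_i+\rho=\operatorname{dist}(z_0,\alpha_i)\in(0,\pi)$, so

$$\sum_it_i\cos(\theta_i+\rho)=\xi(z_0)\cdot\sum_it_i\xi(\alpha_i)=0,\qquad\sum_it_i\sin(\theta_i+\rho)>0.$$

Thus $\sum_it_ie^{j\theta_i}$ is a positive multiple of $\sin\rho+j\cos\rho$. Rescaling the weights gives (4). ∎

**Proof of Proposition 1.**

*Well-posedness:* let $\theta_i>0$. By (3), $\|m_i(G)u\|\le\|\ell_i(G)u\|$ for all $u$. The rows $A_i,B_i$ are linearly independent, so $\|\ell_i(G)u\|\ge\epsilon\|u\|$ for some $\epsilon>0$.

The operator $\ell_i(G)$ is a feedthrough $D(t)$ plus a compact Volterra operator. Suppose that $|D(t)v|\le\epsilon'<\epsilon$ on a set of positive measure, for some unit vector $v$. Multiplying $v$ by normalized indicators of disjoint subsets gives an orthonormal sequence. The compact part tends to zero on it, which contradicts the lower bound. Using countably many $v$, we obtain $\underline\sigma(D(t))\ge\epsilon$ almost everywhere.

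Since $D(t)$ is square, the usual state-space inverse shows that $\ell_i(G)$ has a bounded causal inverse. Hence $S_i=m_i(G)\ell_i(G)^{-1}$ is a causal contraction. This also holds if $\theta_i=0$, where $S_i=0$. With $S=\operatorname{diag}(S_i)$, (8) reads

$$r=Sa,\qquad(I-\Theta S)a=(A-\Theta B)w.$$

As $\|\Theta S\|<1$, there is a unique solution, and it depends boundedly and causally on $w$.

*Left inverse:* let $w=\hat Gu$. Put $v_i=u$ if $\theta_i>0$, and $v_i=A_iw$ otherwise. Then $a=Aw$ and $r=Bw$, so this is the solution of (8). By (4), $Lw=u$.

*Norm bound:* for arbitrary $w$, (7) and (8) give

$$(a,r)=Vw+V'\eta+n$$

for some signal $\eta$ and some signal $n$ with values in $\mathcal N_0\otimes\mathbb R^p$. We compute $B^\top a-A^\top r$ in two ways, once from (5) and (8), and once from (6) and the orthogonality of $\mathcal N_0$ to $\operatorname{im}V'$. The result is

$$\delta J\hat GLw=B^\top a-A^\top r=\delta Jw-\eta.$$

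Since $S$ is a contraction and $\mathcal N_0$ is negative, (6) yields

$$\begin{aligned}0\le\|a\|^2-\|r\|^2&\le\|w\|^2+2\delta\langle\eta,Jw\rangle-\|\eta\|^2\\&=(1+\delta^2)\|w\|^2-\|\delta Jw-\eta\|^2.\end{aligned}$$

Therefore $\|\hat GLw\|^2\le(1+\delta^{-2})\|w\|^2=\|w\|^2/\cos^2\rho$. ∎

The exactness statements rely on a family of plants that nearly fill a given disk, which we now construct.

For $\lambda=\mu+j\nu$ with $\nu\ge0$, and for $c\ge0$, put $h=\sqrt{\nu^2+c^2/4}$ and

$$\mathcal D(\lambda,c)=\{z\mid|z-\mu-jh|\le c/2\}=\{z\mid|z-\mu|^2+\nu^2\le2h\operatorname{Im}z\}.$$

Every closed disk in the closed upper half-plane has this form, and $\mathcal D(\lambda,c)$ grows with $c$. Its extreme moduli are $\varkappa_\pm=\sqrt{|\lambda|^2+c^2/4}\pm c/2$. Its spherical radius is thus $\varrho=\arctan\varkappa_+-\arctan\varkappa_-$, that is,

$$\tan\varrho=\frac{c}{1+|\lambda|^2}.\tag{10}$$

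For $m\in\mathbb N$ and $\sigma=s-jm^2$, define

$$\gamma_m(s)=c\,\frac{1-\sigma}{1+\sigma}\,\frac m{m+\sigma},\qquad\tilde\gamma_m(s)=\overline{\gamma_m(\bar s)},$$

$$X_m=\begin{pmatrix}\lambda&\tilde\gamma_m\\ \gamma_m&\bar\lambda\end{pmatrix},\qquad U=\frac1{\sqrt2}\begin{pmatrix}1&1\\ j&-j\end{pmatrix},\qquad G_m=UX_mU^*.\tag{11}$$

Conjugating the coefficients swaps the two coordinates of $X_m$ and the two columns of $U$. Hence $G_m$ is a real, stable $2\times2$ plant.

**Lemma 2.** If $c>0$ and $\mathcal D(\lambda,c)$ lies in the interior of a region $\Omega$, then $\operatorname{SRG}_e(G_m)\subseteq\Omega$ for all large $m$.

**Proof.** We first show that the upper half of the SRG of

$$X(\gamma)=\begin{pmatrix}\lambda&0\\ \gamma&\bar\lambda\end{pmatrix}$$

on $\mathbb C^2$ lies in $\mathcal D(\lambda,|\gamma|)$. After a real shift and a diagonal unitary similarity, we may take $\mu=0$ and $\gamma\geq0$. By continuity, it suffices to treat $\gamma>0$.

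For a unit vector $v$, write $2v_1\bar v_2=\tau_1+j\tau_2$ and $2|v_1|^2=1+\tau_3$, so that $\tau_1^2+\tau_2^2+\tau_3^2=1$. With $h^2=\nu^2+\gamma^2/4$, the corresponding SRG point has

$$\operatorname{Re}z=\tfrac\gamma2\tau_1,\qquad(\operatorname{Im}z)^2=h^2+\tfrac{\gamma^2}4(1-\tau_1^2)+\gamma\big(\tfrac\gamma2\tau_3-\nu\tau_2\big).$$

By Cauchy–Schwarz, the last bracket is at most $h\sqrt{1-\tau_1^2}$ in modulus. Hence $|\operatorname{Im}z-h|\le\frac\gamma2\sqrt{1-\tau_1^2}$, as claimed. The matrix $X(\gamma)^\top$ has the same SRG, since it arises from $X(\bar\gamma)$ by conjugation and a swap of coordinates.

On the closed right half-plane, including $\infty$, both $|\gamma_m|$ and $|\tilde\gamma_m|$ are at most $c$, and one of them is at most $c/m$. So $X_m(s)$ is within $c/m$ of the compact set $\{X(\gamma),X(\gamma)^\top\mid|\gamma|\le c\}$. For large $m$, it follows that $\operatorname{SRG}(G_m(s))\subseteq\Omega$ for all these $s$.

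Fix $\alpha$ with $\theta(\alpha)>0$, and note that $\theta(\alpha)<\pi$. By (3), $e_\alpha^\top J\hat G_m(s)$ is invertible for all these $s$, and

$$\tan\tfrac{\theta(\alpha)}2\;(e_\alpha^\top\hat G_m)(e_\alpha^\top J\hat G_m)^{-1}$$

is a contraction in $RH_\infty$. By causality, it is a contraction on every $L_2[0,T]$. This is (3) for all truncated trajectories of $G_m$. ∎

**Proof of Theorem 1.**

*Part (a):* the claim is trivial for $\Omega=\mathbb C_\infty$. Otherwise, Proposition 1 applies to $G|_T$ for every $T$. Thus $\hat GL$ is a rational transfer matrix whose gain is at most $1/\cos\rho$ on every horizon. It follows that $\hat GL\in RH_\infty$ and $\|\hat GL\|_\infty\le1/\cos\rho$.

It remains to identify the controller. Equation (8) says that $M(G)v=(A-\Theta B)w$, where

$$M(z)=\operatorname{diag}(\ell_i(z))-\Theta\operatorname{diag}(m_i(z))$$

is a $k\times k$ pencil. Let $q=\det M$. The matrix $M(G)$ is invertible and has commuting blocks, so $q(G)$ is invertible. Cramer's rule gives

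$$L=q(G)^{-1}\begin{pmatrix}f_1(G)&f_2(G)\end{pmatrix}$$

with real polynomials $f_1,f_2$ of degree at most $k-1\le2$ that do not depend on $G$. From $L\hat G=I$ we obtain $q(G)=f_1(G)+f_2(G)G$. Hence $\hat GL$ is the closed loop (1) with $K_i=f_i(G)$. A common factor of $f_1,f_2$ is invertible at $G$ and can be cancelled.

*Part (b):* choose $\mathcal D(\lambda,c)$ in the interior of $\Omega$, with spherical radius $\varrho$ as close to $\rho(\Omega)$ as desired. By (a) and Lemma 2, it suffices to prove $\limsup_mb_{\rm opt}(G_m)\le\cos\varrho$.

Suppose that, along a subsequence, $G_m$ has stable closed loops with $\|\Pi_m\|_\infty\le C$. Transform inputs and outputs by $U^*$, and substitute

$$s=jm^2+\frac{1-\zeta}{1+\zeta},\qquad|\zeta|<1.$$

Then $X_m\to X(c\zeta)$ locally uniformly. By Montel's theorem, a further subsequence of the closed loops converges to an analytic function $\Pi(\zeta)$ bounded by $C$. Each $\Pi(\zeta)$ is a projection onto the graph of $X(c\zeta)$.

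Let $w=(1,0,\lambda,0)^\top$, which lies in the graph of $X(0)$, and write $\Pi(\zeta)w=(u_1,u_2,y_1,y_2)^\top$. Then $\Pi(0)w=w$ and $y_2=c\zeta u_1+\bar\lambda u_2$. Hence $y_2'(0)-\bar\lambda u_2'(0)=c$, and so

$$|u_2'(0)|^2+|y_2'(0)|^2\ge\frac{c^2}{1+|\lambda|^2}.\tag{12}$$

Parseval's identity now gives $C^2|w|^2\ge|w|^2+c^2/(1+|\lambda|^2)$. Since $|w|^2=1+|\lambda|^2$, (10) turns this into $C\ge1/\cos\varrho$. ∎

**Proof of Theorem 2.** A nonzero bounded projection $\Pi$ has the block form $\begin{pmatrix}I&Z\\0&0\end{pmatrix}$ with respect to its range and the orthogonal complement. Therefore

$$\|\Pi-\Pi^*\|^2=\|Z\|^2=\|\Pi\|^2-1.\tag{13}$$

*Part (a):* write $d=d(\Omega)$. Every plant under consideration is stable, with $\|G\|_\infty\le\max_{z\in\Omega}|z|$. For $\varepsilon>0$, the set $\varepsilon\Omega$ is a region, and $\tan\rho(\varepsilon\Omega)\le\varepsilon d$ by (10).

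Let $f$ and $L=(L_1\ L_2)$ be obtained from Theorem 1(a) for $\varepsilon\Omega$ and $\varepsilon G$. The closed loop

$$\Pi=\begin{pmatrix}L_1&L_2\\ \varepsilon GL_1&\varepsilon GL_2\end{pmatrix}$$

has $\|\Pi\|_\infty^2\le1+\varepsilon^2d^2$. Applying (13) at each frequency and taking the lower left block, we obtain

$$\|\varepsilon GL_1-L_2^*\|_\infty\le\varepsilon d.$$

Hence $L_2=O(\varepsilon)$, and $L_1=I-\varepsilon L_2G=I+O(\varepsilon^2)$, with constants that depend only on $\Omega$. For small $\varepsilon$, the system $Y=\varepsilon^{-1}L_1^{-1}L_2$ is therefore stable and causal, and

$$\|G^*-Y\|_\infty\le d+O(\varepsilon^2).\tag{14}$$

Since $Y=g(G)$ with $g(z)=f(\varepsilon z)/\varepsilon$, this proves (a).

*Part (b):* the system $Y^*$ is anticausal, so past inputs do not affect its future outputs. Thus $\|G\|_H\le\|G-Y^*\|_\infty$, and (14) gives $\|G\|_H\le d$.

Conversely, choose $\mathcal D(\lambda,c)$ in the interior of $\Omega$ with $c$ close to $d$. Testing the Hankel operator on two exponentials gives $\|G\|_H\ge2\operatorname{Re}(s)\|G'(s)\|$ for $\operatorname{Re}s>0$. At $s=1+jm^2$, this yields

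$$\|G_m\|_H\ge2|\gamma_m'(s)|=\frac{cm}{m+1}.$$

Lemma 2 completes the proof. ∎

**Proof of Corollaries 1 and 2.** Let $\Omega=\xi^{-1}(W)$ be the closed hard SRG. Replace $W$ by its closed $\epsilon$-neighborhood within the unit disk. The resulting regions $\Omega_\epsilon$ have nonempty interior and decrease to $\Omega$. If $\Omega$ is bounded, so is $\Omega_\epsilon$ for small $\epsilon$.

A limit of caps or disks in $\Omega_\epsilon^+$ lies in $\Omega^+$. Hence $\rho(\Omega_\epsilon)\to\rho(\Omega)$ and, in the bounded case, $d(\Omega_\epsilon)\to d(\Omega)$. Apply Theorems 1 and 2 to $\Omega_\epsilon$ and let $\epsilon\to0$. ∎

**Proof of Theorem 3.** By Grönwall's inequality and dominated convergence, $R|_T$ is Lipschitz and Gateaux differentiable on $L_2[0,T]$. Its derivative $G_u$ at $u$ is the linearization along the corresponding trajectory, which has bounded measurable coefficients.

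Each point of $\operatorname{SRG}(G_u)$ is a limit of points of $\operatorname{SRG}(R|_T)$. So $\Omega=\operatorname{cl}\operatorname{SRG}(G_u)$ is a bounded region with $d(\Omega)\le d_R:=d(\operatorname{cl}\operatorname{SRG}(R|_T))$.

The derivation of (14) used only (13) and the conclusions of Proposition 1. It therefore holds for $G_u$, with operator norms on $L_2[0,T]$. Enlarging $\Omega$ as in the previous proof, we find for every $d'>d_R$ a causal $Y$ with $\|G_u^*-Y\|\le d'$.

Let $P$ denote truncation at $T_0$. Causality means $PY(I-P)=0$, so $(I-P)Y^*P=0$. It follows that $\|(I-P)G_uP\|\le d_R$ for every $u$. Since $P(u_1-u_2)=u_1-u_2$, the mean value inequality on the segment from $u_2$ to $u_1$ proves the claim. ∎

**Proof of Proposition 2.** The three gains correspond to the equally spaced points $\alpha_i\in\{\infty,\pm1/\sqrt3\}$ on the equator. By (9), the plants in question are those with hard SRG in

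$$\Omega=\{z\mid\operatorname{dist}(z,\alpha_i)\ge\vartheta,\ i=1,2,3\}.$$

The cap with center $j$ and radius $\pi/2-\vartheta$ lies in $\Omega^+$. No larger cap does, since every point is within $\pi/2$ of some $\alpha_i$. Hence $\cos\rho=\sin\vartheta$, which is optimal by Theorem 1(b). Moreover, (4) holds with $\theta_i=\vartheta$ and $t_i=1/(3\cos\vartheta)$.

*The controller:* choose the signs of $e_i=e_{\alpha_i}$ such that $\sum_ie_i=0$, and let $\mathcal N_0$ be spanned by $(a,r)=(0,(1,1,1)^\top)$. Since $f$ does not depend on the plant, we may solve (8) with a scalar variable $z$ in place of $G$. Put

$$c_0=\cos\tfrac\vartheta2,\qquad s_0=\sin\tfrac\vartheta2,\qquad\psi_i=\frac{e_i^\top\hat z}{e_i^\top J\hat z},\qquad\Psi=\tfrac23\sum_i\psi_ie_ie_i^\top.$$

The $\psi_i$ are cotangents of three angles $2\pi/3$ apart. The triple-angle formula gives $\sum_{i<l}\psi_i\psi_l=-3$, and so $\det\Psi=-1$.

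Insert $(a,r)=Vw+V'\eta+n$ into $r_i=(s_0/c_0)\psi_ia_i$, multiply by $e_i$ and sum over $i$. This eliminates $n$ and leaves

$$(s_0^2\Psi-c_0^2J)(c_0Jw+s_0\eta)=c_0w.$$

The matrix on the left has determinant $\cos\vartheta$ and adjugate $s_0^2J^\top\Psi J+c_0^2J$. Solving for $\eta$, with $\delta=\tan\vartheta$, gives

$$\hat zLw=w-\delta^{-1}J^\top\eta=\tfrac12(I+\Psi J)w=\frac13\sum_i\frac{\hat z\,e_i^\top J}{e_i^\top J\hat z}\,w.$$

Thus $L=(1-z^2,\ -2z)/(1-3z^2)$, which means $f(z)=2z/(z^2-1)$.

*Lower degree fails:* suppose that $f=f_2/f_1$ has degree at most one and guarantees the margin $\cos\rho$. The static plant $J$ has SRG $\{\pm j\}\subset\Omega$, so $f_1(j)+jf_2(j)\neq0$.

Repeat the proof of Theorem 1(b) with $\lambda=j$, $c<2\tan\rho$ and the controllers $f(G_m)$. The limit $\Pi(\zeta)$ is the closed loop of $X(c\zeta)$ and $f(X(c\zeta))$. It is block lower triangular when the signals are grouped as $(u_1,y_1),(u_2,y_2)$. Its first diagonal block is the constant closed loop $\Pi_1$ of the scalar $j$, whose range is spanned by $w_1=(1,j)^\top$. By (13),

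$$2\tan^2\rho\ge|(\Pi-\Pi^*)w|^2=|w_1-\Pi_1^*w_1|^2+|u_2|^2+|y_2|^2.$$

Average over circles $|\zeta|=\mathrm{const}\to1$, use (12), and let $c\to2\tan\rho$. This gives $\Pi_1^*w_1=w_1$, that is, $f_2(j)=-jf_1(j)$.

Write $(f_1\ f_2)=\hat z^\top N$ with $N\in\mathbb R^{2\times2}$. The last identity says that $N$ is symmetric and traceless, so it is a nonzero multiple of some $N_\beta$. For a static scalar plant $z\in\Omega\cap\mathbb R$, the margin is then $|\cos\operatorname{dist}(z,\beta)|$.

Consequently, both points of the equator at distance $\pi/2$ from $\beta$ are at least $\vartheta$ away from $\Omega\cap\mathbb R$. These two points are antipodal. Since $\vartheta\le\pi/3$, only the three points $\alpha_i$ are that far from $\Omega\cap\mathbb R$, and no two of them are antipodal. This is a contradiction. ∎
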